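\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\smin}{s_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Self-consistent signal-to-noise analysis and lifetime of regular
equilibria\\ for the Hopfield model with multibody interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The self-consistent signal-to-noise analysis (SCSNA) gives order parameter
equations for analog neural networks, but it does not say which equilibria
they describe. We answer this question for Hebb networks with $p$-body
interaction, $p\ge3$, loaded with $\alpha N^{p-1}$ random patterns. The transfer
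function is bounded, has two bounded continuous derivatives, and need not be
monotonic. One pattern is retained while the others are continually erased and
replaced. We follow equilibria that have small overlaps with the transient
patterns and are regular, meaning that the activity does not vanish and the
Jacobian is uniformly invertible in a macroscopic neighborhood. We prove that
such an equilibrium survives more than a bounded number of renewals of the
memory only if it is described by a single-valued, nondegenerate solution of the
SCSNA that satisfies the strict de Almeida-Thouless condition. Conversely, each
such solution describes exactly one long-lived regular equilibrium, whose
lifetime is at least exponential in $N$. As a consequence we determine the
storage capacity of these equilibria, optimized over the transfer function and
the self-coupling. The optimum is approached by the Thouless-Anderson-Palmer
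equation of the Ising network.
\end{abstract}
\maketitle

Order parameter equations for associative memory are traditionally derived by
the replica method \cite{AGS}, which starts from a free energy. The
self-consistent signal-to-noise analysis (SCSNA) of Shiino and Fukai \cite{SF}
starts instead from the equilibrium condition of a deterministic analog network.
It splits the local field into a signal, a Gaussian noise and a term
proportional to the output of the neuron itself. Shiino and Yamana \cite{SY}
identified the last term with the Onsager reaction term of the
Thouless-Anderson-Palmer (TAP) equation \cite{TAP}, and Ichiki and Shiino
\cite{IS} extended this to three-body interaction. They observed that their
equations can be written down for any transfer function. This includes the
nonmonotonic ones, for which the two-body SCSNA predicts an enhanced capacity
and errorless retrieval \cite{SF}.

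What these equations describe has remained unclear. An analog network is
expected to have exponentially many equilibria \cite{WMW}, and without a Gibbs
measure nothing singles out one of them. Gaussian noise cannot be expected in
all of them: the Sherrington-Kirkpatrick model has local optima whose
distribution of local fields has a gap around zero \cite{gap}. The recent
rigorous solution of the Hopfield model \cite{Hop} concerns the free energy, and
the dynamical mean-field theory of multibody networks \cite{SK} concerns
trajectories from a given initial state. Neither classifies equilibria.

The closest rigorous work is on Gaussian models. Bolthausen \cite{Bolt}
constructed approximate solutions of the TAP equation up to the de
Almeida-Thouless (AT) line \cite{AT}. Local convexity of TAP free energies near
such solutions was proved for particular models in \cite{CFM,Huang}. In the
opposite direction, Huang and Sellke \cite{HS} showed that low-degree polynomial
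algorithms cannot find the gapped optima just mentioned, by following an optimum
through a correlated ensemble of couplings. We borrow the idea of varying the
couplings, but we consider all equilibria at once, without reference to an
algorithm.

The aim here is to show that, among regular equilibria of multibody Hebb
networks, the SCSNA describes exactly those that survive continued learning and
forgetting. The Gaussian noise, the Onsager term and the AT condition will all
be deduced from a long lifetime. No convexity is used, and the equilibria may be
saddles.

We consider a network of $N$ analog neurons with potentials $h_i$ and outputs
$x_i=F(h_i)$. Its equilibria are the zeros of
\begin{equation}
R_i(h)=h_i-\theta x_i-\sum_{i_2<\cdots<i_p\,(\ne i)}
J_{ii_2\cdots i_p}x_{i_2}\cdots x_{i_p},\qquad
J_{i_1\cdots i_p}=\frac1{N^{p-1}}\sum_{\zeta\in\{\xi\}\cup\Lambda_t}
\zeta_{i_1}\cdots\zeta_{i_p}.
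\label{model}
\end{equation}
Throughout, $p\ge3$, $\alpha>0$ and the self-coupling $\theta\in\mathbb R$ are
fixed, and $F\in C^2(\mathbb R)$ is bounded together with $F'$ and $F''$. The
retained pattern $\xi\in\{\pm1\}^N$ is deterministic, with
$N^{-1}\sum_i\xi_i\to0$. The list $\Lambda_t$ holds the transient patterns at
time $t$. Independent uniform patterns in $\{\pm1\}^N$ arrive at rate
$\alpha N^{p-1}$, each is erased at rate one, and the process is stationary. At
a fixed time this is the usual Hebb network with a Poisson number of patterns.
The unit of time is the renewal time of the memory.

We write $\ip vw=v\cdot w/N$ and $\|v\|^2=\ip vv$, while $|v|$ is the Euclidean
norm. For a matrix, $\|A\|$ is the operator norm, $\smin(A)$ the least singular
value, $\tr A$ the trace divided by $N$, and $\|A\|_2^2=\tr A^*A$. Constants
$C,c>0$ do not depend on $N$. An event holds with overwhelming probability
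(w.o.p.) if its probability is at least $1-e^{-cN}$ for large $N$.

We call $h$ \emph{$L$-regular} if $\|F(h)\|^2\ge1/L$ and the Jacobian satisfies
$\smin(R'(h'))\ge1/L$ whenever $\|h'-h\|\le1/L$. An \emph{$(L,\delta)$-branch}
is a family $h_t$ of $L$-regular equilibria, constant between the changes of
$\Lambda_t$, such that
\begin{equation}
\|h_t-h_{t-}\|\le\delta,\qquad
|\ip\zeta{F(h_t)}|\le\delta\quad(\zeta\in\Lambda_t).
\end{equation}
The second condition says that no transient pattern is condensed. A branch may
be chosen with knowledge of the whole past and future of the couplings.

To state the SCSNA equations, put
\[
b(m)=\frac{m^{p-1}}{(p-1)!},\qquad \kappa(q)=\frac{\alpha q^{p-1}}{(p-1)!}.
\]
The unknown is a triple $a=(\mu,\sigma,\Gamma)$ with $\sigma>0$ and
$\inf_h[1-(\theta+\Gamma)F'(h)]>0$. In scalar formulas $\xi$ is a uniform sign
and $z$ an independent standard Gaussian variable. The equation
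\begin{equation}
h=\mu\xi+\sigma z+(\theta+\Gamma)F(h)
\label{site}
\end{equation}
then has a single solution $h$. Set
\[
Y=F(h),\quad \chi=\frac{F'(h)}{1-(\theta+\Gamma)F'(h)},\quad
m=\E\xi Y,\quad q=\E Y^2,\quad U=\E\chi=\frac{\E zY}\sigma .
\]
We call $a$ a \emph{solution} if
\begin{equation}
\mu=b(m),\qquad \sigma=\sqrt{\kappa(q)},\qquad
\Gamma=\frac{(p-1)\sigma\,\E zY}{q}.
\label{scsna}
\end{equation}
The last equation amounts to $\Gamma=\kappa'(q)U$. For $p=3$ we have
$\sigma^2=\alpha q^2/2$ and $\Gamma=\alpha qU$, as in \cite{IS}, and the TAP
equation is the case $\theta=-\Gamma$. A solution is \emph{admissible} if the
$3\times3$ Jacobian of the system (\ref{scsna}) is nonsingular at $a$ and the AT
condition
\begin{equation}
\rho^2:=\kappa'(q)\,\E\chi^2<1
\label{at}
\end{equation}
holds. Let $d(h,a)$ be the quadratic Wasserstein distance between the empirical
law of $(\xi_i,h_i)$ and the law of $(\xi,h)$ in Eq.~(\ref{site}).

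\begin{theorem}\label{main}
(a) To every admissible solution $a$ correspond a constant $L_a$ and a state
$h^a_t$, depending only on $\Lambda_t$, with the following property. For each
$\delta>0$ there is $c>0$ such that w.o.p.\ $h^a$ is an $(L_a,\delta)$-branch on
$[0,e^{cN}]$ and $d(h_t^a,a)\le\delta$ throughout.

(b) For every $L$ there are $T<\infty$, $\delta>0$ and a finite, possibly empty,
set of admissible solutions, all independent of $N$, such that w.o.p.\ every
$(L,\delta)$-branch on $[0,T]$ equals $h^a$ for some $a$ in this set.
\end{theorem}

We first treat a network with Gaussian couplings. There we show that long-lived
equilibria obey the SCSNA (Proposition~\ref{nec}) and that approximate
equilibria obeying it have an invertible Jacobian (Proposition~\ref{reg}). We
then carry both statements over to the Hebb couplings.

Two properties of solutions will be used. First, Eqs.~(\ref{site}) and
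(\ref{scsna}) give
\begin{equation}
\E hY=\mu m+\theta q+\frac p{p-1}\,\Gamma q,
\label{law}
\end{equation}
so the law of $(\xi,h)$ determines $a$. Second, for $|r|\le q$ let
$Q(r)=\E Y_1Y_2$, where $Y_1,Y_2$ are built from the same $\xi$ and from jointly
Gaussian noises $\sigma z_1,\sigma z_2$ of covariance $\kappa(r)$. Then $Q$ maps
$[-q,q]$ to itself, and Gaussian differentiation gives
\begin{equation}
Q(q)=q,\qquad |Q'(r)|=|\kappa'(r)\,\E\chi_1\chi_2|\le\rho^2.
\label{contr}
\end{equation}

The outputs lie in the cube $\mathcal C=\{x:\|x\|_\infty\le\sup|F|\}$. For a
pattern $\zeta$ let $H_\zeta(x)=N^{1-p}\sum_{|I|=p}\prod_{i\in I}\zeta_ix_i$ and
$K_\zeta=\nabla^2H_\zeta$. Restoring the terms with repeated indices changes the
off-diagonal entries of $K_\zeta$ by $O(N^{-2})$ and the diagonal ones by
$O(N^{-1})$. Hence, in operator norm and uniformly on $\mathcal C$,
\begin{equation}
K_\zeta(x)=b'(\ip\zeta x)\,\zeta\zeta^{\mathsf T}/N+O(1/N).
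\label{one}
\end{equation}
Put $H=\sum_{\zeta\in\Lambda_t}H_\zeta$, $K=\nabla^2H$ and
$n(x)=\nabla H(x)=K(x)x/(p-1)$. With $x=F(h)$, $m=\ip\xi x$ and
$D=\operatorname{diag}F'(h_i)$, we have up to errors $O(1/N)$
\begin{equation}
R(h)=h-\theta x-b(m)\xi-n(x),\qquad
R'(h)=1-(\theta+\hat K)D,\qquad \hat K=K(x)+b'(m)\xi\xi^{\mathsf T}/N.
\label{R}
\end{equation}
We shall often use the following form of the inverse function theorem.

\begin{lemma}\label{inv}
Suppose that $\|R'\|\le C$ and $\smin(R')\ge1/L$ on the ball of radius $r$ about
$h$. If $\|R(h)\|<r/L$, then $R$ has a zero within $L\|R(h)\|$ of $h$. Moreover
$\|R(h')-R(h'')\|\ge\|h'-h''\|/L$ on the ball of radius $r/(2CL)$ about $h$.
\end{lemma}

\begin{pf}
Lifting the segments that start at $R(h)$ gives an $L$-Lipschitz right inverse
of $R$ on the open ball of radius $r/L$ about $R(h)$. The smaller ball is mapped
into this ball, and by uniqueness of lifts the right inverse inverts $R$ there.
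\end{pf}

The \emph{Gaussian network} is defined by Eq.~(\ref{R}), without errors, with
\[
H(x)=\sum_{|I|=p}g_I(t)\,e_I(x),\qquad
e_I(x)=\sqrt\alpha\,N^{(1-p)/2}\prod_{i\in I}x_i .
\]
The $g_I$ are independent stationary Ornstein-Uhlenbeck processes of covariance
$e^{-|t-t'|}$, so this $H$ has the same covariance as the Hebb one. We record
three facts about it.

(G1) Let $\|g\|_*$ be the least constant such that $\|K(x)\|\le\|g\|_*$ and
$\|K(x)-K(y)\|\le\|g\|_*\|x-y\|$ on $\mathcal C$. The usual net bound for
Gaussian tensors and Doob's inequality give a constant $C_0$ with the following
property. For any fixed $T$ and $\tau\le1$, with probability tending to one,
$\|g(t)\|_*<C_0$ and $\|g(t)-g(t')\|_*\le C_0\sqrt\tau$ for all $t,t'\le T$ with
$|t-t'|\le\tau$. On this event all equilibria satisfy $\|h\|\le C$. By the
Cauchy-Schwarz inequality, a change of $g$ of Euclidean length one changes
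$K(x)$ by at most $C/\sqrt N$ in Frobenius norm.

(G2) Add to $H$ an independent Gaussian polynomial $H^\bullet$, made of the
monomials with repeated indices, so that $\tilde H=H+H^\bullet$ has the
isotropic covariance $N\alpha\ip xy^p/p!$. Then
$\E\|\nabla^2H^\bullet(x)\|=o(1)$, uniformly over deterministic
$x\in\mathcal C$. Indeed the diagonal entries have variance $O(1/N)$, and the
off-diagonal part has variance $O(N^{-2})$ between any two Euclidean unit
vectors. Let $q=\|x\|^2$ and let $\Pi$ be the projection onto $x^\perp$.
Differentiation of the covariance shows that $\nabla\tilde H(x)$ has covariance
$\kappa(q)+\kappa'(q)xx^{\mathsf T}/N$. It also shows that
$\Pi\nabla^2\tilde H(x)\Pi$ is independent of $\nabla\tilde H(x)$ and has the
law of $\Pi W\Pi$. Here $W$ belongs to the Gaussian orthogonal ensemble, with
off-diagonal variance $\kappa'(q)/N$. The bounds (G1) hold for $\tilde H$ too.

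(G3) Let $f$ be a real function of $\hat K$, of $x\in\mathcal C$ and of a fixed
number of bounded diagonal matrices. Suppose that, on sets of bounded operator
norm, $f$ is Lipschitz for $\|\cdot\|_2$ in $\hat K$ and for the supremum norm
in the other arguments. Then, with probability tending to one, $f$ differs by
$o(1)$ from the median of its value at $\hat K=W$, uniformly in $t\le T$ and in
the other arguments. To see this, fix these arguments. By (G2) there is a
coupling with $\|\hat K-W\|_2\to0$ in probability. By (G1) a Lipschitz extension
of $f$ is a $C/N$-Lipschitz function of $g$, so deviations of fixed size have
probability $e^{-cN^2}$. A net for the arguments has only $e^{CN}$ points. The
same holds for $\tilde H$.

\begin{lemma}\label{res}
Fix $\eta>0$ and $T$, and let $G_\eta=(R'(h)+\mathrm i\eta D)^{-1}$ and
$q=\|x\|^2$. In the Gaussian network, with probability tending to one, for all
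$t\le T$ and all $h$,
\begin{equation}
\frac1N\sum_i\Bigl|(G_\eta)_{ii}\bigl\{1-[\theta-\mathrm i\eta+
\kappa'(q)\tr DG_\eta]D_{ii}\bigr\}-1\Bigr|\le\eta^2.
\label{dyson}
\end{equation}
\end{lemma}

\begin{pf}
If $D$ is invertible, $B=DG_\eta=(D^{-1}-\theta-\hat K+\mathrm i\eta)^{-1}$ has
norm at most $1/\eta$, and $G_\eta=1+(\theta+\hat K-\mathrm i\eta)B$. Both facts
extend to all $D$ by continuity. The $i$th term of Eq.~(\ref{dyson}) is
therefore $|(\hat KB)_{ii}-\kappa'(q)B_{ii}\tr B|$. For $\hat K=W$ and a bounded
diagonal $\phi$, Gaussian integration by parts gives
$\E\tr\phi WB=\kappa'(q)\E[\tr B\,\tr\phi B]+O(1/N)$. Apply (G3) to the real
part of $\tr\phi\hat KB-\kappa'(q)\tr B\tr\phi B$ and maximize over complex
$\phi$ with $|\phi_{ii}|\le1$.
\end{pf}

We follow two equilibria at a time, since this will also give uniqueness. For a
set $\mathcal S$ of solutions define the Lipschitz function
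\[
\Delta_{\mathcal S}(h^1,h^2)=1\wedge\inf_{a_1,a_2\in\mathcal S}
\bigl[d(h^1,a_1)+d(h^2,a_2)+\mathbf 1_{a_1=a_2}\|h^1-h^2\|\bigr].
\]

\begin{proposition}\label{nec}
For every $L$ there is a finite set $\mathcal S$ of admissible solutions such
that, for every $\eps\in(0,1)$, there is $T_0$ with the following property. For
every $T$, with probability tending to one, any two continuous paths of
$L$-regular equilibria of the Gaussian network on $[0,T]$ satisfy
$\Delta_{\mathcal S}(h^1_t,h^2_t)<\eps$ outside a set of times of measure at
most $T_0$.
\end{proposition}

\begin{pf}
\emph{Step 1.} We first prove a Hardy inequality on the space of equilibria. Let
$\mathcal M$ be the set of $(g,h^1,h^2)$ such that $\|g\|_*<C_0$ and $h^1,h^2$
are equilibria satisfying the two lower bounds of $2L$-regularity strictly. By
the implicit function theorem, the projection to $g$ is a local homeomorphism
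and the $h^j$ are locally $C^2$ functions of $g$. We give $\mathcal M$ the flat
metric and the standard Gaussian measure $\gamma$ pulled back by this
projection. By Lemma~\ref{inv}, distinct regular equilibria are a distance $c$
apart. They lie in $\|h\|\le C$, so a volume bound gives
$\gamma(\mathcal M)\le e^{CN}$.

On $\mathcal M$ put $x^j=F(h^j)$, $q_{jk}=\ip{x^j}{x^k}$, $G^j=R'(h^j)^{-1}$,
$B^j=D^jG^j$ and $\Gamma_j=\kappa'(q_{jj})\tr B^j$. Let $\phi(\xi,h^1,h^2)$ be
either one of the coordinates $h^1,h^2$ or a member of a countable dense family
of compactly supported smooth functions. We evaluate $\phi$ site by site and
regard its derivative $\partial_k\phi$ in $h^k$ as a diagonal matrix. For
$j=1,2$ define
\begin{equation}
S=\ip\phi{n(x^j)-\Gamma_jx^j}-\sum_{k=1}^2\kappa(q_{jk})\tr(\partial_k\phi\,G^k),
\qquad V_I=\phi\cdot\nabla e_I(x^j).
\label{S}
\end{equation}
We have $\partial h^k/\partial g_I=G^k\nabla e_I(x^k)$. By (G1), the derivatives
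of $h^k$ and $n(x^k)$ along a unit vector are $O(N^{-1/2})$ in $\|\cdot\|$, and
those of $D^k$ and $G^k$ are $O(N^{-1/2})$ in $\|\cdot\|_2$. Thus $|S|\le C$,
$|\nabla S|\le C/\sqrt N$ and $|V|\le C\sqrt N$.

Counting index sets gives, for $x,y\in\mathcal C$,
\begin{align*}
\sum_I\partial_ie_I(x)\,\partial_le_I(y)&=\kappa(\ip xy)\delta_{il}+O(1/N),\\
\sum_I(\nabla^2e_I(x)\phi)_i\,\partial_le_I(x)&=
\kappa'(\|x\|^2)\ip\phi x\delta_{il}+O\bigl((1+|\phi_l|)/N\bigr).
\end{align*}
Both error matrices have bounded Frobenius norm. In $\operatorname{div}V$ the
first sum is contracted with $\partial_k\phi\,G^k$ and the second with $B^j$.
Since $g\cdot V=N\ip\phi{n(x^j)}$, we obtain
\[
g\cdot V-\operatorname{div}V=NS+O(\sqrt N).
\]
For $f\in C_c^\infty(\mathcal M)$, integration by parts gives
$\int f^2S\,(g\cdot V-\operatorname{div}V)\,d\gamma=\int V\cdot\nabla(f^2S)\,d\gamma$.
With the bounds above and the Cauchy-Schwarz inequality, this yields
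\begin{equation}
N\int S^2f^2\,d\gamma\le C\int\bigl(|\nabla f|^2+f^2\bigr)\,d\gamma .
\label{hardy}
\end{equation}

\emph{Step 2.} We deduce a bound for all paths at once. Let $\Sigma$ be the sum
of $S^2$ over $j$ and over finitely many $\phi$. From each point of $\mathcal M$
above $g(0)$, the path $g(t)$ has a unique maximal continuous lift. This lift is
the minimal diffusion on $\mathcal M$ with generator $\nabla^2-g\cdot\nabla$.
Its Dirichlet form is the closure of $\int|\nabla f|^2d\gamma$ on
$C_c^\infty(\mathcal M)$; no completeness is needed for this \cite{Grig}. By
Eq.~(\ref{hardy}) there is $c>0$ such that the generator plus the bounded
potential $cN\Sigma$ has spectrum in $(-\infty,1]$. The Feynman-Kac formula,
applied to the constant function, gives
\[
\E\sum_{\text{lifts on }[0,T]}\exp\Bigl(cN\int_0^T\Sigma\,dt\Bigr)
\le e^T\gamma(\mathcal M)\le e^{T+CN}.
\]
By Markov's inequality, with probability tending to one every lift satisfies
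\begin{equation}
\int_0^T\Sigma\,dt\le C,
\label{time}
\end{equation}
with $C$ independent of $T$. On the event in (G1), every pair of paths in the
proposition is such a lift.

\emph{Step 3.} We identify the points where the functions $S$ are small.
Consider points of $\mathcal M$, with $N\to\infty$, at which every $S$ tends to
zero and Eq.~(\ref{dyson}) holds for both $h^j$ with $\eta\to0$. Pass to a
subsequence along which $m_j=\ip\xi{x^j}$, $q_{jk}$ and $\Gamma_j$ converge and
the empirical law of $(\xi_i,h^1_i,h^2_i)$ converges weakly. Put
\[
u_j=h^j-(\theta+\Gamma_j)F(h^j)-b(m_j)\xi,\qquad
u_j'=1-(\theta+\Gamma_j)F'(h^j).
\]
We drop the index $j$ for a moment. The matrix $B$ is symmetric, so
$\beta=\kappa'(q)\tr B^2$ lies in $[0,C]$. Insert
$G_\eta=G-\mathrm i\eta GDG+O(\eta^2)$ in Eq.~(\ref{dyson}). The real part, and
the imaginary part divided by $\eta$, give
\begin{equation}
u'(h_i)G_{ii}=1+o(1),\qquad u'(h_i)(GDG)_{ii}=(1+\beta)B_{ii}+o(1),
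\label{reim}
\end{equation}
where the errors are small in absolute value on average over $i$. Since
$|G_{ii}|\le2L$, we have $|u'|\ge1/(2L)$ almost surely under the limit law, and
$G_{ii}$ may be replaced by $1/u'$ in limits of averages. Thus $S\to0$ becomes
\begin{equation}
\E[u_j\phi]=\sum_k\kappa(q_{jk})\,\E[\partial_k\phi/u_k'].
\label{stein}
\end{equation}
By approximation this holds for all bounded $C^1$ functions $\phi$ with bounded
derivatives.

Take $\phi$ depending only on $(\xi,h^j)$. Let $P$ be the law of $h^j$ given
$\xi$, and let $\nu=P/u'$. Equation~(\ref{stein}) says that
$\kappa(q)\nu'=-uu'\nu$ in the sense of distributions. Hence
\[
P(dh)=\mathrm{const}\cdot u'(h)\,e^{-u(h)^2/2\kappa(q)}\,dh .
\]
The measure $P$ is positive and $u\to\pm\infty$ as $h\to\pm\infty$, so
$u'\ge0$. The measure $\nu$ has full support, so $u'\ge1/(2L)$ everywhere. Thus
$h^j$ obeys Eq.~(\ref{site}) with a Gaussian $z$, and
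$\Gamma_j=\kappa'(q)\E\chi$. We have found a solution $a_j$. Multiplying the
second relation in Eq.~(\ref{reim}) by $\kappa'(q)B_{ii}$ and averaging gives
$\rho^2=\lim\beta/(1+\beta)\le1-c$. Therefore $a_j$ belongs to the compact set
$\mathcal K$ of solutions with $q\ge1/(2L)$, $\inf u'\ge1/(2L)$ and
$\rho^2\le1-c$.

For $\phi=h^j$ the relation $S\to0$ gives
$\lim\ip{h^j}{u_j}=\kappa(q)\E[1/u_j']=\E[h^ju_j]$. So the second moments
converge and $d(h^j,a_j)\to0$. Next take for $\phi$ a function of $\xi$ times a
Fourier mode in $(u_1,u_2)$. Equation~(\ref{stein}) shows that $(u_1,u_2)$ is
centered Gaussian, independent of $\xi$, with covariance $\kappa(q_{jk})$. If
$a_1=a_2$, then $q_{12}=Q(q_{12})$. By Eq.~(\ref{contr}) this forces
$q_{12}=q$, whence $u_1=u_2$ and $\|h^1-h^2\|\to0$.

We have shown that $\Delta_{\mathcal K}\to0$ along every such sequence.
Consequently, given $\eps$, there are a finite sum $\Sigma$ and numbers
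$\eta,\eps'>0$ such that, for large $N$, Eq.~(\ref{dyson}) and $\Sigma\le\eps'$
imply $\Delta_{\mathcal K}<\eps$. Lemma~\ref{res} and Eq.~(\ref{time}) now prove
the proposition with $\mathcal K$ in place of $\mathcal S$.

\emph{Step 4.} We discard the solutions with singular Jacobian. Let
$a=(\mu,\sigma,\Gamma)\in\mathcal K$ be one of them. For small
$e\in\mathbb R^3$, perturb the network by replacing $b,\alpha,\theta$ with
$b+e_1$, $\alpha(1+e_2/\sigma)^2$, $\theta+e_3$. Steps 1--3 apply unchanged to
the perturbed network. By Lemma~\ref{inv}, each path in the proposition lies
within $C_1|e|$ of a continuous path of $2L$-regular equilibria of that network.

Write the system (\ref{scsna}), left side minus right side, as
$\mathcal F(y)=0$ in the variables $y=(\mu,\sigma,\theta+\Gamma)$. A solution
$y'$ of the perturbed system near $y$ satisfies
$\mathcal F(y')=e+O(|e||y'-y|)$. If its law is within $(C_1+3)|e|$ of that of
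$a$, then $|y'-y|=O(|e|)$ by Eqs.~(\ref{scsna}) and (\ref{law}). Choose $e\ne0$
orthogonal to the range of $\mathcal F'(y)$. The scalar product with $e$ then
gives $|e|^2=o(|e|^2)$, so no such $y'$ exists once $|e|=r_a$ is small enough.
Whenever $d(h_t,a)\le2r_a$, the perturbed path is therefore at distance at least
$r_a$ from every solution of the perturbed system. By Steps 1--3, these times
have measure bounded independently of $T$.

The singular solutions in $\mathcal K$ form a compact set. Cover it by finitely
many open balls with such centers $a$ and radii $r_a$, in the Wasserstein
distance between laws. The rest of $\mathcal K$ is a compact set of admissible
solutions. These are isolated, so they form a finite set $\mathcal S$. We may
assume $\eps<\min r_a$. After removing the times just described,
$\Delta_{\mathcal K}<\eps$ implies $\Delta_{\mathcal S}<\eps$.
\end{pf}

We turn to the converse. Conditioning on an approximate solution and counting
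such solutions are ideas used in \cite{Huang,HS2}. Here $F'$ may change sign, so
we need the least singular value of a matrix that is not definite.

\begin{proposition}\label{reg}
Let $a$ be admissible. There is $\eta>0$ such that, with probability tending to
one, the Gaussian network at a fixed time has no $h$ with $d(h,a)\le\eta$,
$\|R(h)\|\le\eta$ and $\smin(R'(h))\le\eta$.
\end{proposition}

\begin{pf}
It suffices to treat $\tilde H$. Indeed, such an $h$ for $H$ can be selected
independently of $H^\bullet$, and by (G2) it serves for $\tilde H$ with $2\eta$
in place of $\eta$. In Steps 1 and 2, $h$ is any deterministic sequence with
$d(h,a)\to0$. The vector $z$ is defined from it by Eq.~(\ref{site}), and limits
are in probability.

\emph{Step 1.} We study $M=1-(\theta+W)D$. Let $Z=[1-(\theta+\Gamma)D]^{-1}$,
write $\chi=DZ$, and put $A_s=1-sW\chi+s^2\Gamma\chi$ for $0\le s\le1$. Then
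$MZ=A_1$. Define the non-backtracking polynomials $P_0=1$, $P_1=W\chi$ and
$P_{k+1}=W\chi P_k-\Gamma\chi P_{k-1}$. They satisfy
\begin{equation}
A_s\sum_{j=0}^ks^jP_j=1-s^{k+1}P_{k+1}+s^{k+2}\Gamma\chi P_k .
\label{series}
\end{equation}
We use strong asymptotic freeness \cite{FSW}. For a fixed polynomial in $W$ and
in deterministic matrices of bounded norm, it bounds the operator norm, up to
$o(1)$, by the norm obtained when $W$ is replaced with a free semicircular
element of the same variance. On the free Fock space this element is
$\ell+\ell^*$, where $\ell^*\phi\,\ell=\kappa'(q)\tr\phi$ for deterministic
$\phi$. Thus $\ell^*\chi\ell=\Gamma+o(1)$ and $\|\chi\ell\|=\rho+o(1)$. By
induction, $P_k$ becomes $\sum_{j=0}^k(\ell\chi)^j(\ell^*\chi)^{k-j}+o(1)$.
Hence $\|P_k\|\le C(k+1)\rho^{k-1}+o(1)$ for $k\ge1$. By Eqs.~(\ref{at}) and
(\ref{series}), $\|A_s^{-1}\|\le C$, and the partial sums approximate $A_s^{-1}$
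in norm, uniformly in $s$.

Write $A\simeq A'$ if $A-A'$ tends to zero between deterministic vectors of
bounded norm and in normalized trace against bounded diagonal matrices. By sign
symmetry, the mean of a polynomial in $W$ and $\chi$ is diagonal. By Wick's
formula it is asymptotically the part free of $\ell,\ell^*$ that remains after
all contractions $\ell^*\phi\,\ell$. The fluctuations vanish by the Gaussian
Poincar\'e inequality. So $P_k\simeq\mathbf1_{k=0}$ and
$P_kW\simeq\Gamma\mathbf1_{k=1}$. This gives $A_s^{-1}\simeq1$ and
$A_s^{-1}W\simeq s\Gamma$, and in particular
$\tr(A_s^{-1}\partial_sA_s)\to s\Gamma U$. Integrating in $s$, we conclude that
\begin{equation}
\begin{gathered}
\|M^{-1}\|\le C,\qquad M^{-1}\simeq Z,\qquad M^{-1}W\simeq\Gamma Z,\\
\frac1N\log|\det M|\to\Xi:=\E\log[1-(\theta+\Gamma)F'(h)]+\frac{\Gamma U}2 .
\end{gathered}
\label{M}
\end{equation}

\emph{Step 2.} Condition on $R(h)=\varrho$, where $\varrho$ is deterministic and
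$\|\varrho\|\to0$. Then $n=\sigma z+\Gamma x+o(1)$ is deterministic,
$Kx=(p-1)n$ and $\Pi K\Pi=\Pi W\Pi$. We show that $\smin(R'(h))\ge c$ with
probability tending to one.

Let $\|v\|=1$ and $w=R'(h)v$. Put $\dot x=Dv$, $k=\ip x{\dot x}/\|x\|^2$,
\[
\dot\mu=b'(m)\ip\xi{\dot x},\qquad \dot\sigma=(p-1)k\sigma .
\]
Splitting $\dot x$ along $x$ and $x^\perp$ gives
$K\dot x=(p-1)kn+W(\dot x-kx)+k'x$ with a bounded scalar $k'$. Hence
\begin{equation}
Mv=w+\dot\mu\xi+(p-1)kn-kWx+k'x .
\label{Mv}
\end{equation}
Set $\dot\Gamma=k'+(p-2)k\Gamma$. By Eq.~(\ref{M}), $v$ acts on deterministic
vectors as $Z(\dot\mu\xi+\dot\sigma z+\dot\Gamma x)$, up to $O(\|w\|)+o(1)$
uniformly in $v$. Thus $\dot x$ acts as
$\dot Y=\chi(\dot\mu\xi+\dot\sigma z+\dot\Gamma Y)$, which is the derivative of
$Y$ in the direction $(\dot\mu,\dot\sigma,\dot\Gamma)$. Likewise
$K\dot x=v-\theta\dot x-\dot\mu\xi-w$ acts as
$\dot\sigma z+\dot\Gamma Y+\Gamma\dot Y$. We insert this in the definitions of
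$\dot\mu$ and $k$ and in the symmetry relation
$\ip x{K\dot x}=(p-1)\ip n{\dot x}$. Using $(p-1)\sigma^2U=q\Gamma$, we get, up
to the same error,
\[
\dot\mu=b'(m)\,\E\xi\dot Y,\qquad
\dot\sigma=\frac{(p-1)\sigma}q\,\E Y\dot Y,\qquad
q\dot\Gamma=(p-1)\sigma\,\E z\dot Y+(p-3)\Gamma\,\E Y\dot Y .
\]
This is the linearization of Eq.~(\ref{scsna}). It is nonsingular, so
$\dot\mu,k,k'$ are $O(\|w\|)+o(1)$. Equation~(\ref{Mv}) then gives
$1=\|v\|\le C\|w\|+o(1)$, as claimed.

By (G2) and $\ip nx\to(\kappa+q\kappa')U$, the density of $R(h)$ at $\varrho$ is
\[
(2\pi\sigma^2)^{-N/2}\exp\bigl[-|z|^2/2-N\Gamma U/2+o(N)\bigr].
\]
This is $e^{-N\Xi+o(N)}$ times the probability density that $h$ has when $z$ is
a standard Gaussian vector.

\emph{Step 3.} The sequences $h$ and $\varrho$ were arbitrary. So the
conditional median of $\smin(R'(h))$ is bounded below whenever $d(h,a)$ and
$\|\varrho\|$ are small enough and $N$ is large. The least singular value is
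Lipschitz in $W$ for the operator norm, so it falls below half of this bound
with conditional probability at most $e^{-cN}$. Let $\mathcal V(\tau)$ be the
volume of the set of $h$ with $d(h,a)\le\eta_0$, $\smin(R'(h))\le\eta_0$ and
$\|R(h)\|\le\tau$. Integrating over $h$ and $\varrho$, we find $\eta_0,c_0>0$
such that
\begin{equation}
\E\mathcal V(\tau)\le(2\pi e\tau^2)^{N/2}e^{-N(\Xi+c_0)}\qquad(\tau\le\eta_0).
\label{vol}
\end{equation}

Choose $\eps\ll c_0$, then $\tau\ll\eps^3\eta_0$, and then $\eta\ll\tau\eps$.
By (G3) and Eq.~(\ref{M}), if $\eta$ is small enough, then with probability
tending to one all $h$ with $d(h,a)\le\eta$ satisfy
\[
\det(R'^{\mathsf T}R'+\eps^2)^{1/2}\le e^{N(\Xi+C\eps)}.
\]
Suppose that this and (G1) hold, and that some $h$ is as in the proposition.
Take $y$ with $\|y\|=1$ and $\|R'(h)y\|\le\eta$. Let
$v=\tau(R'^{\mathsf T}R'+\eps^2)^{-1/2}g'$, where $g'$ is a new standard
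Gaussian vector. Each $v_i$ has variance at most $\tau^2/\eps^2$. So with
probability at least $1/2$ over $g'$,
\[
\bigl|\|g'\|-1\bigr|\le\eps,\qquad \|(v_i^2)_i\|\le C\tau^2/\eps^2,\qquad
\|(v_iy_i)_i\|\le C\tau/\eps .
\]
For such $v$, Taylor's formula gives
$\|R(h+v)\|\le\eta+(1+\eps)\tau+C\tau^2/\eps^2\le(1+2\eps)\tau$. Both $d(h+v,a)$
and $\|R'(h+v)y\|$ are at most $\eta+C\tau/\eps\le\eta_0$. The density of $v$ at
these points is at most $(2\pi e\tau^2)^{-N/2}e^{N(\Xi+C\eps)}$. Therefore
\[
\mathcal V((1+2\eps)\tau)\ge\tfrac12(2\pi e\tau^2)^{N/2}e^{-N(\Xi+C\eps)} .
\]
By Eq.~(\ref{vol}) and Markov's inequality, this has exponentially small
probability.
\end{pf}

We now return to the Hebb couplings. An event that depends on $\Lambda_t$ and
holds w.o.p.\ at a fixed time also holds w.o.p.\ at all $t\le e^{cN}$
simultaneously, for small $c$. Indeed, the expected time spent in its complement
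is exponentially small, while a state with $O(N^{p-1})$ patterns, once entered,
lasts longer than $N^{-p}$ with probability at least $1/2$.

The Hebb couplings are far from Gaussian near the stored patterns, so we cut off
condensed patterns. Let $\vartheta$ be the piecewise linear function equal to
$1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Put
\[
K^\delta(x)=\sum_{\zeta\in\Lambda_t}\vartheta(\ip\zeta x/\delta)K_\zeta(x),\qquad
n^\delta(x)=\frac{K^\delta(x)x}{p-1}.
\]
Let $R^\delta$ and $R'^\delta$ be the two expressions (\ref{R}) formed with
these. For deterministic $x\in\mathcal C$ and $v,w$ of bounded norm, the
contribution of one pattern is $X^0=v\cdot K_\zeta(x)w$, or
$X=\vartheta(\ip\zeta x/\delta)X^0$ after the cutoff. The variable $X^0$ is a
centered polynomial of degree $p$ in $\zeta$, of variance $O(N^{2-p})$. By
hypercontractivity,
\begin{equation}
\E|X|^k\le\E|X^0|^k\le C_kN^{k(1-p/2)}.
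\label{mom}
\end{equation}
The moments of $X-X^0$ are exponentially small. By Eq.~(\ref{one}),
$|X|\le C+C\delta N|\ip\zeta v\ip\zeta w|$, and the same holds for $X^0$ with
$\delta=1$. Hence $\E e^{\lambda|X|}$ stays bounded for fixed $\lambda$ with
$\lambda\delta$ small. Taylor's formula then gives
\begin{equation}
\E e^{\pm\lambda X}\le1+(C\lambda^2+o(1))N^{2-p},
\label{mgf}
\end{equation}
and likewise for $X^0$ when $\lambda$ is small.

\begin{lemma}\label{hebb}
There is $C$ such that, for each small $\delta$, the following hold w.o.p.\ for
all $x,y\in\mathcal C$.

(i) $\|K(x)\|\le C$ and $\|K(x)-K(y)\|\le C\|x-y\|_\infty$. The same bounds hold
for $K^\delta$ up to $o(1)$.

(ii) If $|\ip\zeta x|\le\delta$ for all $\zeta\in\Lambda_t$, then
$\|K(y)-K^\delta(y)\|\le C\|y-x\|+o(1)$ and
$\|n(y)-n^\delta(y)\|\le C\|y-x\|^2+o(1)$.

(iii) Given $r>0$, if $\tau$ and $\delta$ are small enough, then
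$\|K^\delta_{t'}(x)-K^\delta_t(x)\|\le r$ for all $t'\in[t,t+\tau]$.
\end{lemma}

\begin{pf}
The matrix $K(x)$ is affine in each $x_i$, so its norm is largest at a vertex of
$\mathcal C$. Chernoff's bound with Eq.~(\ref{mgf}), summed over the vertices
and over nets for $v$ and $w$, gives $\|K\|\le C$. The Lipschitz bound follows
by polarization, since $K$ is a homogeneous polynomial.

W.o.p.\ all mutual overlaps in $\Lambda_t$ are below a small multiple of
$\delta^2$. Then any $C/\delta^2$ patterns have a Gram matrix of norm at most
$2$. Hence only $O(\delta^{-2})$ of the overlaps $m_\zeta=\ip\zeta y$ exceed
$\delta$ in absolute value, and Eq.~(\ref{one}) gives
\[
K(y)-K^\delta(y)=\sum_\zeta[1-\vartheta(m_\zeta/\delta)]\,b'(m_\zeta)\,
\zeta\zeta^{\mathsf T}/N+o(1).
\]
Since $|b'(m)|\le C|m|$, the coefficient is Lipschitz in $m_\zeta$ uniformly in
$\delta$. This completes (i). In (ii), the nonzero terms have
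$|m_\zeta|\le2|\ip\zeta{y-x}|$, so their $m_\zeta^2$ sum to at most
$8\|y-x\|^2$. Both bounds follow.

For (iii), w.o.p.\ at most $2\alpha\tau N^{p-1}$ patterns arrive in
$[t,t+\tau]$, and at most as many are erased. Each of the two sequences consists
of independent uniform patterns. By Eq.~(\ref{mgf}), a given partial sum of
their contributions exceeds $rN/10$ in absolute value with probability at most
$\exp[N(-\lambda r/10+C\tau\lambda^2+o(1))]$. Choose $\lambda$ large compared
with the entropy of nets for $x,v,w$. Then choose $\tau$ and $\delta$ small, and
use (i) to pass from the net to all $x$.
\end{pf}

The next lemma transfers statements of nonexistence. Let $\mathbf h$ and
$\mathbf y$ range over deterministic bounded sets of tuples, each with a fixed
number of vectors. A \emph{system} is a fixed finite list of conditions on
$\mathbf h$ of the form
\begin{equation}
f\pm\|v+K_t(x)w\|\ge0\quad\text{for all }\mathbf y .
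\label{cond}
\end{equation}
The time $t$ is fixed in each condition. The scalar $f$ and the vectors $v$, $w$
and $x\in\mathcal C$ are bounded deterministic functions of
$(\mathbf h,\mathbf y)$. We require that a change of the arguments by
$\varepsilon$ in supremum norm change them by $O(\varepsilon)$, measured in
$\|\cdot\|$ for $v,w$ and in supremum norm for $x$. To \emph{relax} a system by
$\eps$ is to replace $0$ with $-\eps$. Upper bounds on $\|R(h)\|$ or on
$\|R'(h)y\|$, and lower bounds on $\smin(R')$ throughout a ball about $h$, are
all of this form.

\begin{lemma}\label{transfer}
Suppose that in the Gaussian network a system relaxed by $\eps$ has no solution
with probability at least $1/2$. Then, for each small enough $\delta$, w.o.p.\
the system formed with the Hebb matrices $K^\delta$ and relaxed by $\eps/2$ has
no solution.
\end{lemma}

\begin{pf}
We apply Lindeberg's method, familiar from spin glass universality \cite{CH}, to
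an exponential moment. Let $\Phi$ be the supremum over $\mathbf h$ of the
infimum of the left sides of Eq.~(\ref{cond}). Writing each norm as a supremum,
we have
$\Phi=\sup_{\omega_1}\inf_{\omega_2}\sup_{\omega_3}\Phi_\omega$, where
$\Phi_\omega$ is a deterministic term plus a matrix element of some $K_t(x)$. A
bounded set of tuples has a net in supremum norm with $e^{CN}$ points. By (G1)
and Lemma~\ref{hebb}(i), we may restrict $\omega$ to such nets, independent of
$\delta$, at a cost $\eps/20$ in either model.

Put $y_\omega=\beta N\Phi_\omega$ and
\[
\Psi_2=\log\sum_{\omega_3}e^{y_\omega},\qquad
\Psi_1=-\log\sum_{\omega_2}e^{-\Psi_2},\qquad
\Psi=\log\sum_{\omega_1}e^{\Psi_1}.
\]
For a large constant $\beta$, the quantity $\Psi/(\beta N)$ is within $\eps/20$
of the discretized $\Phi$. In the Gaussian network $\Psi$ has median at most
$-4\eps\beta N/5$ and is a $C\beta\sqrt N$-Lipschitz function of independent
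standard Gaussian variables. So for a small constant $\lambda\in(0,1)$,
\begin{equation}
\E e^{\lambda\Psi}\le e^{-3\lambda\eps\beta N/4}.
\label{lap}
\end{equation}
By Markov's inequality, it suffices to show that this expectation changes by a
factor $e^{o(N)}$ when we pass to $K^\delta$.

The gradient of $\Psi$ in $y$ is the probability vector
$\pi_y=\exp(y-2\Psi_2+2\Psi_1-\Psi)$. The gradients of $\Psi_1$ and $\Psi_2$ are
its conditional laws given $\omega_1$ and given $(\omega_1,\omega_2)$.
Differentiating again, we find that the absolute values of the first and second
derivatives of $E=e^{\lambda\Psi}$ sum to at most $CE$. By H\"older's inequality
we also have $|\partial_X^3E|\le CE\,\pi_y(|X|^3)$ for any direction $X$.

Let $X=(X_\omega)$ be the contribution of one new pattern to $y$. For
$0\le s\le1$, the ratio $(E\pi)_{y+sX}/(E\pi)_y$ is the exponential of a linear
combination of $sX_\omega$ and of the increments of $\Psi_2,\Psi_1,\Psi$. The
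absolute values of the coefficients sum to at most $7$. By Jensen's inequality,
each increment $\mathcal I$ satisfies
$e^{14|\mathcal I|}\le\pi_y(e^{14|X|}\mid\cdot)$, with the corresponding
conditioning. H\"older's inequality and Eq.~(\ref{mom}) give, for small
$\delta$,
\[
\E_X\bigl|\partial_X^3E(y+sX)\bigr|\le CE(y)
\Bigl(\max_\omega\E X_\omega^6\,\max_\omega\E e^{14|X_\omega|}\Bigr)^{1/2}
\le CN^{3-3p/2}E(y).
\]

The patterns present at one or more of the times in the system, marked by those
times, form a Poisson process of total intensity $O(N^{p-1})$. Multiply this
intensity by $s\in[0,1]$ and add $\sqrt{1-s}$ times the Gaussian couplings. The
derivative of $\E E$ in $s$ is the integral, against the intensity, of
$\E[E(y+X)-E(y)-\tfrac12\partial_{X^0}^2E(y)]$. The terms of first and second
order cancel, up to $\E E$ times an exponentially small factor. Thus
\[
|\partial_s\log\E E|\le CN^{p-1}N^{3-3p/2}=CN^{2-p/2}=o(N),
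\]
where we used $p\ge3$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}(a)]
We use an iteration of Bolthausen's type \cite{Bolt}. Put $x^0_i=\sqrt q$,
$r_1=\sqrt q\,\E Y$ and $r_{j+1}=Q(r_j)$, and define
\begin{equation}
\sigma z^1=n(x^0),\qquad \sigma z^{j+1}=n(x^j)-\kappa'(r_j)Ux^{j-1}.
\label{amp}
\end{equation}
Here $h^j$ is obtained from $z^j$ by Eq.~(\ref{site}) and $x^j=F(h^j)$.

For $\tilde H$, the state evolution theorem of El Alaoui, Montanari and Sellke
(Proposition~3.1 of \cite{AMS}) applies. It states that, for fixed $k$, the
empirical law of $(\xi_i,\sigma z_i^1,\dots,\sigma z^k_i)$ converges in
probability, with second moments. In the limit the $\sigma z^j$ are centered
Gaussian variables independent of $\xi$, with
$\sigma^2\E z^{j+1}z^{l+1}=\kappa(\E x^jx^l)$. The theorem is stated for
independent signs $\xi_i$; our case follows by permutation symmetry and
Lipschitz continuity. Thus each $z^j$ is standard and
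$\sigma^2\E z^{j+1}z^j=\kappa(r_j)$. Fix $\bar\rho\in(\rho,1)$. By
Eq.~(\ref{contr}), for any fixed $k$ and $\eps$, with probability tending to one
\begin{equation}
d(h^j,a)\le\eps,\qquad \|h^{j+1}-h^j\|\le C\bar\rho^{\,j}\qquad(j\le k).
\label{se}
\end{equation}
By (G1) and (G2) the same holds for $H$. It also holds for every sequence that
satisfies Eq.~(\ref{amp}) up to a small enough error.

Now run the iteration with the Hebb couplings. The iterates computed without a
given pattern $\zeta\in\Lambda_t$ are independent of $\zeta$. So w.o.p.\ their
overlaps with $\zeta$ are below any prescribed $\eps'$. By Eq.~(\ref{one}) and
Lemma~\ref{hebb}(i), restoring $\zeta$ changes the first $k+1$ iterates by at
most $C_k\eps'$. Hence w.o.p.\ all overlaps of these iterates with $\Lambda_t$,
and all changes caused by erasing one pattern, are smaller than any prescribed
constant. In particular the cutoff is inactive. Apply Lemma~\ref{transfer} to
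the systems consisting of Eq.~(\ref{amp}) and the violation of one bound in
Eq.~(\ref{se}). We conclude that Eq.~(\ref{se}) holds w.o.p.\ for the Hebb
network. For $k\ge2$,
\[
R(h^k)=[\mu-b(\ip\xi{x^k})]\xi+\sigma(z^k-z^{k+1})+\Gamma x^k
-\kappa'(r_k)Ux^{k-1}+O(1/N).
\]
With $\eps=\bar\rho^{\,k}$ this gives $\|R(h^k)\|\le C\bar\rho^{\,k}$.

By Proposition~\ref{reg} and Lemma~\ref{transfer}, w.o.p.\ no $h$ has $d(h,a)$,
$\|R^\delta(h)\|$ and $\smin(R'^\delta(h))$ all at most $\eta/2$. By
Lemma~\ref{hebb}(i) and (ii), there is then $r_0>0$ such that, for each large
fixed $k$, we have $\smin(R')\ge\eta/4$ on the ball of radius $r_0$ about $h^k$.
Lemma~\ref{inv} gives an equilibrium within $C\bar\rho^{\,k}$ of $h^k$. It is
the only one in a ball whose radius does not depend on $k$. By Eq.~(\ref{se}),
for some fixed $k_0$ it is the same equilibrium for $k_0$ and for each
$k\ge k_0$.

We call this equilibrium $h^a_t$, and define $h^a_t$ arbitrarily when the
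construction at $k_0$ fails. It is $L_a$-regular, with $L_a$ determined by
$r_0$, $\eta$ and $q$. Given $\delta$, take $k$ large. The bounds on $h^k$ then
show that $d(h^a_t,a)$, the overlaps with $\Lambda_t$ and the jumps of $h^a_t$
are at most $\delta$. Here an arrival is treated as an erasure in reverse. All
events used depend only on $\Lambda_t$, so they hold w.o.p.\ up to time
$e^{cN}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}(b)]
We first show that Proposition~\ref{nec} holds w.o.p.\ for pairs of
$(L,\delta)$-branches of the Hebb network, when $\delta$ is small in terms of
$L$, $\eps$ and $T$.

Fix a small $r>0$ and a grid of small mesh $\tau$ in $[0,T]$. Let $h$ be a
branch, $t$ a grid point, $t'\in[t,t+\tau]$ and $l=\|h_{t'}-h_t\|$. We have
$R^\delta_{t'}(h_{t'})=o(1)$. If $l\le2r$, Lemmas~\ref{inv} and \ref{hebb} give,
for small $\tau$ and $\delta$,
\[
l/L\le\|R_t(h_{t'})\|\le Cl^2+r/(4L).
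\]
For small $r$ this excludes $l\in[r,2r]$. The jumps are at most $\delta<r$, so
$l<r$ throughout the interval.

The values of a branch on the grid thus form a bounded chain with steps at most
$r$, with $R^\delta=o(1)$ and with $\|x\|^2\ge1/L$. By Lemma~\ref{hebb}(ii),
$\smin(R'^\delta)\ge1/(2L)$ on balls of a radius $r_0=r_0(L)$ about its points.
Suppose that two branches have $\Delta_{\mathcal S}\ge\eps$ on a set of times of
measure greater than $T_0$. Then their chains have
$\Delta_{\mathcal S}\ge\eps/2$ at the left ends of more than $T_0/\tau$ grid
intervals. For each of the finitely many choices of these intervals, the
conditions just listed form a system.

Suppose that this system, relaxed by $r$, has a solution in the Gaussian
network, and take $\tau\le r^2$. On the event in (G1), Lemma~\ref{inv} gives on
each grid interval a continuous path of equilibria within $Cr$ of the point of
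the chain. By local uniqueness these paths join at the grid points. For small
$r$ they are $L'$-regular, with $L'$ depending only on $L$. The two paths have
$\Delta_{\mathcal S}\ge\eps/4$ during a time greater than $T_0$. Take
$\mathcal S$ and $T_0$ from Proposition~\ref{nec} for $L'$ and $\eps/4$. Then
this event has vanishing probability, and Lemma~\ref{transfer} proves the claim.

Let $\mathcal S$ be the finite set given by the claim for $L$. Let $L_1$ be the
maximum of $L$ and the $L_a$ for $a\in\mathcal S$, and let $\mathcal S_1$ be the
set given for $L_1$. Apply the claim to the pair $(h,h)$ with $\mathcal S$, and
to each pair $(h,h^a)$, $a\in\mathcal S$, with $\mathcal S_1$. Choose $T$ larger
than the sum of the corresponding constants $T_0$. For every branch $h$ there is
then a time $t$ and an $a\in\mathcal S$ with
\[
d(h_t,a)<\eps,\qquad d(h^a_t,a)<\eps,\qquad
\Delta_{\mathcal S_1}(h_t,h_t^a)<\eps .
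\]
The two solutions that realize $\Delta_{\mathcal S_1}$ have laws within $4\eps$
of each other. For small $\eps$ they coincide, so $\|h_t-h^a_t\|<\eps$.
Lemma~\ref{inv} then gives $h_t=h^a_t$. Across the preceding or following change
of $\Lambda_t$ the two branches differ by at most $2\delta$, so they are again
equal. By induction $h=h^a$ on $[0,T]$.
\end{pf}

We can now determine the storage capacity. We say that the network \emph{keeps}
$\xi$ if there are $L$ and $m_0>0$ such that, for all $T$ and $\delta>0$, with
probability tending to one it has an $(L,\delta)$-branch on $[0,T]$ with
$|\ip\xi{F(h_t)}|\ge m_0$. Put
\[
\psi(\lambda)=\E\tanh(\lambda+\sqrt\lambda z)=\E\tanh^2(\lambda+\sqrt\lambda z),
\qquad \alpha_p(\lambda)=\frac{\psi(\lambda)^{p-1}}{(p-1)!\,\lambda}.
\]
The same scalar functions govern Bayes-optimal estimation of a spiked tensor
\cite{LMLKZ}.

\begin{corollary}
The network keeps $\xi$ if and only if Eq.~(\ref{scsna}) has an admissible
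solution with $m\ne0$. The supremum of the loads at which this happens, over all
$\theta$ and all $F$ of the class considered here, is
$\alpha_p^*=\max_{\lambda>0}\alpha_p(\lambda)$. It is approached by TAP
equations with $F(h)=\tanh(h/\alpha)$.
\end{corollary}

\begin{pf}
The first statement follows from Theorem~\ref{main}. For a solution with
$m\ne0$, let
\[
\lambda=\frac{\mu^2}{\sigma^2}=\frac{(m^2/q)^{p-1}}{(p-1)!\,\alpha}.
\]
The output $Y$ is a function of $\mu\xi+\sigma z$, and the conditional mean of
$\xi$ given this variable has second moment $\psi(\lambda)$. The Cauchy-Schwarz
inequality gives $m^2\le q\psi(\lambda)$, that is, $\alpha\le\alpha_p(\lambda)$.

Conversely, given $\lambda$, take $\alpha=\alpha_p(\lambda)$,
$F(h)=\tanh(h/\alpha)$ and
\[
m=q=\psi(\lambda),\qquad \mu=\alpha\lambda,\qquad \sigma=\alpha\sqrt\lambda,\qquad
\Gamma=-\theta=\frac{q^{p-2}(1-q)}{(p-2)!}.
\]
These values solve Eq.~(\ref{scsna}). The standard identity
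$\psi'(\lambda)=\E\cosh^{-4}(\lambda+\sqrt\lambda z)$ gives
$\rho^2=(p-1)\lambda\psi'/\psi$. So Eq.~(\ref{at}) holds exactly when
$\alpha_p'(\lambda)<0$. The function $\alpha_p$ is analytic and tends to zero at
$0$ and at $\infty$. Hence $\alpha_p'<0$ on an interval immediately to the right
of a maximizer. The Jacobian determinant of Eq.~(\ref{scsna}) along this family
is also analytic in $\lambda$. It tends to one as $\lambda\to\infty$, because
$\E[(1+z^2)\chi]$ decays exponentially while the other factors grow at most
polynomially. Its zeros are therefore isolated, and there are admissible
solutions at loads arbitrarily close to $\alpha_p^*$.
\end{pf}

For $p=3$, numerical evaluation gives $\alpha_3^*\approx0.155$. The optimal
family is
\[
x_i=\tanh\Bigl[\frac1\alpha\Bigl(\sum_{j<k\,(\ne i)}J_{ijk}x_jx_k-q(1-q)x_i\Bigr)\Bigr],
\]
which is the TAP equation of \cite{IS} for Ising spins at inverse temperature
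$1/\alpha$. Every solution has $\lambda\le1/[(p-1)!\,\alpha]$, since $m^2\le q$.
So along a long-lived branch, any fixed threshold readout of $h_i$ errs on a
positive fraction of the neurons. In this class of equilibria, nonmonotonic
transfer functions give neither errorless retrieval nor a capacity above that of
the TAP network.

In conclusion, the admissible solutions of the SCSNA for Hebb networks with
$p\ge3$ are in one-to-one correspondence with the long-lived regular branches of
equilibria. Any other branch must lose regularity, make a macroscopic jump or
condense on a transient pattern within a time that does not grow with $N$. The
proof also explains why the reaction terms of the two approaches agree. The
trace $\kappa'(q)\tr DG$ enters Eq.~(\ref{dyson}) as the correction to the local
susceptibility, as in the TAP approach. The same trace enters Eq.~(\ref{S}) as
the coefficient of the output in the noise, as in the SCSNA. The theorem does
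not address marginal equilibria, multivalued solutions of Eq.~(\ref{site}),
stability under the neural dynamics, or thermal averages of the stochastic
network. Two-body Hebb couplings and asymmetric couplings are also outside its
scope.

\end{document}
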